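# Caustics in the Activity Dependent Development of Planar Topographic Maps: A Neural Field Theory with Straight Waves and Balanced Plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topographic refinement by travelling waves is usually analysed on a line, and the planar case is expected to follow by averaging over wave directions. We ask whether waves from different directions agree on where a receptive field is. We study a planar, nonlinear form of the neural field model of Gale, Rodger, Small and Eglen, with straight wavefronts, a plasticity window of zero integral, linear synaptic decay, weights of either sign and subcritical recurrence. We prove that each axis of propagation trains one Radon projection of the feed-forward kernel, independently of all the others. Without a positional cue these projections can be shifted separately. Every round steady state therefore lies in an infinite-dimensional family of equally stable states, with the same power spectrum and arbitrarily large receptive fields.

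We then determine which state a chemical cue selects. For the exponential spike-timing window, a suitable threshold, a fast membrane and a steep firing rate, we construct a focused map. An arbitrarily weak log-concave cue, with recurrence weaker still, drives this map to an exponentially stable state, which we find to leading order. For thin waves and nondegenerate cues its squared weights concentrate on a caustic: the envelope of the lines which carry the most cue. A uniform cue on a smooth, positively curved convex region gives a point exactly when the region is centrally symmetric. A triangular cue gives three spots, one at each corner.

## 1 Introduction

The projection from the mouse retina to the superior colliculus is laid down coarsely by chemical gradients and sharpened by waves of spontaneous activity [1, 4]. Both regions are sheets, but a wave reports only one coordinate of position, because cells on the same wavefront fire together. A point-to-point map requires the reports from different directions to be consistent.

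Nonlinear neural field theories of map formation have been analysed for static stimuli [6, 18]. For travelling waves and spike timing dependent plasticity (STDP), Bennett and Bair [3] gave a linear one-dimensional theory of pattern formation, supported by planar simulations. Crodelle and Dai [5] simulated refinement by randomly oriented straight fronts and explained it with a one-dimensional reduction. Emina and Kropff [7] found Gaussian equilibria for a nonlinear field trained by a moving stimulus, also on a line. The problem of consistency cannot arise in these analyses, since a line has only one axis of propagation.

The closest work is that of Gale, Rodger, Small and Eglen [9]. They combined Amari's field [2] with Robinson's plasticity rule [16], solved the linearised model on a line, and measured refinement by the peak of the kernel's power spectrum. They expected the planar extension, with equiprobable wave directions, to be immediate.

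In this paper we ask whether that extension makes the different directions agree on a point. We shall show that it does not. Under the assumptions of Section 2 the nonlinear dynamics split exactly into independent problems, one for each axis (Theorem 1). Without a cue this permits a blur which the power spectrum cannot detect (Corollary 2). In a perturbative regime we then find the stable state selected by a weak cue (Theorem 4) and its shape for thin waves (Theorem 5). To our knowledge neither the splitting nor the resulting caustics have been described before.

Our tools are classical: the projection-slice theorem [14], which is also used to map receptive fields experimentally [12], Amari's construction of bumps [2], phase reduction for weak inputs [8], and semiclassical limits [19]. Table 1 lists the main symbols.

| Symbol | Description |
|---|---|
| $S$, $W$ | Feed-forward and recurrent kernels |
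| $H$, $h$ | Plasticity window and wave profile |
| $u$, $q$ | Post-synaptic potential and rate function |
| $C$, $\kappa$ | Chemical cue and its strength |
| $e$ | Direction of a wave |
| $f_e$, $C_e$ | Projections of $S$ and $C$ onto $e$ |
| $D_p$ | Shift of each projection by $p(e)$ |

*Table 1: Symbols used throughout.*

## 2 Model

We shall use the architecture of [9], with pre-synaptic position $y\in\mathbb R^2$ and post-synaptic position $x\in\mathbb R^2$, and without linearising the firing rate. Potentials and rates are measured from fixed resting values. Fourier transforms use the kernel $e^{-i\xi\cdot y}$.

**Representation of Topography.** The receptive field of cell $x$ is $S(x,\cdot)$ and may take either sign. We describe its extent by the probability measure
$$\mu[S]=\frac{S(x,y)^2\,dy}{\int S(x,y)^2\,dy},$$
and write $\operatorname{Var}S$ for the mean squared distance of this measure from its mean. A receptive field is *round* if it is nonzero and radially symmetric about some point. A map is *focused* if it has the form $S(x,y)=\bar S(|y-x|)$ with $\bar S\ne0$.

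**Input Stimulus.** A wave with speed $c$ and direction $e=(\cos\varphi,\sin\varphi)$ has pre-synaptic rate
$$A_e(y,t)=h(e\cdot y-ct),$$
where $h$ is the centred Gaussian density of variance $\sigma^2$. Angle brackets denote the uniform average over $e$. Directions occur with a continuous density $\nu(e)$, which need not be constant.

**Neural Field Theory.** During a wave the kernel is frozen, and the potential is the response, square-integrable in time, of
$$u_e+\tau\,\partial_tu_e-W*_xq(u_e)=\int S(x,y,T)A_e(y,t)\,dy.\tag{1}$$
We assume that $q$ is Lipschitz, that $q(0)=0$, and that recurrence is subcritical: $\|W\|_{L^1}\operatorname{Lip}(q)<1$.

**Plasticity Windows.** We assume that the window is *balanced*:
$$\int(1+|r|)\,|H(r)|\,dr<\infty,\qquad\int H(r)\,dr=0.$$
This includes the STDP window of [9],
$$H(r)=A_+\operatorname{sgn}(r)\,e^{-|r|/t_p},\qquad A_+>0,\tag{2}$$
but not the purely potentiating symmetric window also considered there.

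**Regularisation.** Measuring the slow time $T$ in units of the synaptic decay time, the kernel obeys
$$\partial_TS+S=\kappa\,C(y-x)+\mathcal N(S),\tag{3}$$
$$\mathcal N(S)(x,y)=\Big\langle\nu(e)\iint q\big(u_e(x,t+r)\big)H(r)A_e(y,t)\,dr\,dt\Big\rangle.$$
In [9] the source term is a constant in Fourier space and is interpreted as noise. In position space that constant is a Dirac mass at $y=x$, so it acts as a perfectly precise positional cue. We instead take a coarse cue: $\kappa\ge0$ and $C$ is a log-concave probability density. Examples are Gaussians and uniform densities on convex regions.

## 3 Analysis

Let $f_e(x,s)$ be the integral of $S(x,\cdot)$ over the line $e\cdot y=s$. For integrable kernels the right-hand side of (1) is $(h*f_e)(x,ct)$, and
$$\hat f_e(x,k)=\hat S(x,ke),\qquad f_{-e}(x,s)=f_e(x,-s).\tag{4}$$
We use these identities as definitions for general kernels. Proposition 7 shows that, for $W=0$, this agrees with the limit of a large finite retina.

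The phase space $\mathcal X$ consists of bounded continuous maps $(x,e)\mapsto f_e(x,\cdot)\in L^2(\mathbb R)$ with the symmetry in (4), and carries the supremum norm. The cue belongs to $\mathcal X$. Indeed, its projections $C_e$ are log-concave [15] and uniformly bounded, so $|\hat C(ke)|\le K/(1+|k|)$, and continuity follows by dominated convergence.

**Synaptic Dynamics.** For a function $p$ on the circle which is odd, meaning $p(-e)=-p(e)$, define $D_p$ by
$$f_e(x,s)\mapsto f_e\big(x,s-p(e)\big).$$
Equivalently, $\widehat{D_pS}=e^{-iP}\hat S$ with $P(\xi)=|\xi|\,p(\xi/|\xi|)$. This operator preserves the norm of $L^2(dy)$, and for continuous $p$ it is an isometry of $\mathcal X$.

**Theorem 1.** *Under the assumptions of Section 2, equation (3) defines a global flow on $\mathcal X$.*

*(a) For each $e$, the projection $f_e(\cdot,\cdot,T)$ is determined by $f_e(\cdot,\cdot,0)$ and $\kappa C_e$. It does not depend on the projections onto any other axis.*

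*(b) If $\kappa=0$, the flow commutes with $D_p$ for every continuous odd $p$.*

*Proof.* Put $s=ct$ and $\ell=c\tau$. Equation (1) becomes
$$u_e=(1+\ell\partial_s)^{-1}\big[W*_xq(u_e)+h*f_e\big].\tag{5}$$
The inverse operator is convolution with a probability density, so (5) is a contraction in the norm $\sup_x\|\cdot\|_{L^2(ds)}$. Its unique solution is continuous in $(x,e)$, depends only on $f_e$, is Lipschitz in $f_e$, and commutes with shifts in $s$.

The Hebbian term is the back-projection $\mathcal N(S)=\langle g_e(x,e\cdot y)\rangle$, where
$$\hat g_e(x,k)=c^{-1}\nu(e)\,\hat H(-ck)\,\hat h(k)\,\widehat{q(u_e)}(x,k).$$
Apply Fourier inversion, and substitute $(e,k)\to(-e,-k)$ on $k<0$:
$$\langle g_e(e\cdot y)\rangle=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^\infty\big[\hat g_e(k)+\hat g_{-e}(-k)\big]e^{ike\cdot y}\,dk\,d\varphi.$$
Since $d\xi=k\,dk\,d\varphi$, this is a planar inverse Fourier transform. Thus (3) is equivalent to
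$$(\partial_T+1)\hat f_e(x,k)=\kappa\,\hat C_e(k)e^{-ike\cdot x}+\frac{\hat g_e(x,k)+\hat g_{-e}(x,-k)}{|k|}.\tag{6}$$
Balance makes $\hat H(ck)/|k|$ bounded. The right-hand side is therefore globally Lipschitz, both on $\mathcal X$ and for each fixed axis. It involves only $f_e$ and its reflection $f_{-e}$, which proves global existence and (a).

Under $D_p$ the term $\hat g_e(k)$ acquires the factor $e^{-ikp(e)}$, and $\hat g_{-e}(-k)$ acquires $e^{ikp(-e)}$. These factors agree because $p$ is odd, which proves (b). ∎

The factor $\hat h$ in (6) also makes $\mathcal N$ Lipschitz from $\mathcal X$ into $H^1(ds)$ and into $L^2(dy)$, uniformly in $x$ and $e$. By variation of constants, convergence to a steady state in $\mathcal X$ then implies convergence in $L^2(dy)$ whenever the initial receptive fields are square-integrable.

**Refinement.** On a line there are two directions, and every $D_p$ is a translation. In the plane the translations are only the first harmonics, $p(e)=e\cdot y_0$. For any other $p$ the lines $e\cdot y=p(e)$ have no common point. Their envelope is
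$$\gamma_p(\varphi)=\nabla P(e)=p\,e+p'\,e^\perp,\qquad e^\perp=(-\sin\varphi,\cos\varphi).\tag{7}$$
Such curves are known as hedgehogs [13]. For example, $p=\cos3\varphi$ gives a three-cusped deltoid.

**Corollary 2.** *Let $\kappa=0$, and let $S$ be a steady state whose receptive field at $x$ is round with finite variance. Let $p=\sum_{n\text{ odd}}p_ne^{in\varphi}$ be real and Lipschitz. Then $D_pS$ is a steady state with the same stability properties and the same power spectrum, and at $x$*
$$\operatorname{Var}D_pS=\operatorname{Var}S+\sum_{|n|\ge3}(n^2+1)|p_n|^2.\tag{8}$$
*In particular, there are steady states arbitrarily close to $S$ which are not obtained from it by a rigid motion of the pre-synaptic field.*

*Proof.* The isometry $D_p$ commutes with the flow and preserves $|\hat S|$. For (8), centre the receptive field at the origin, so that $\hat S$ is real and radial. Then
$$|\nabla(e^{-iP}\hat S)|^2=|\nabla\hat S|^2+|\nabla P|^2\hat S^2.$$
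By Plancherel's theorem the second moment increases by $\langle p^2+p'^2\rangle=\sum(n^2+1)|p_n|^2$. Similarly, the new mean is $\langle\gamma_p\rangle=2\langle pe\rangle$. Its squared length is $4|p_1|^2$, which cancels the terms $n=\pm1$.

Finally, steady states are bounded in $H^1(ds)$, so $D_{t\cos3\varphi}S\to S$ in $\mathcal X$ as $t\to0$. For $t\ne0$ these states have strictly larger variance at $x$. ∎

The width used in [9], $\Omega=1/\operatorname{argmax}_k|\hat S|$, takes the same value throughout this family, although (8) is unbounded.

### 3.1 Selection by a Chemical Cue

We now take $\nu=1$, the window (2), and the logistic rate
$$q=Q-Q(0),\qquad Q(u)=\big(1+e^{-\beta(u-\theta)}\big)^{-1},\qquad\theta>0.$$
Write $\ell_p=ct_p$ and $\Gamma=4A_+t_p^2\ell$. We shall hold $\sigma,\ell_p,\Gamma,\theta$ fixed and take $\ell$ and $1/\beta$ small.

**Reduced Dynamics.** First let $W=0$ and $x=0$. Write $f=f_e$ and $z=(1-\ell^2\partial_s^2)^{-1}h*f$. Then (5) gives $u_e(s)=z-\ell z'$ and $u_{-e}(-s)=z+\ell z'$. Since $\hat H(-ck)=2iA_+ckt_p^2/(1+\ell_p^2k^2)$, equation (6) becomes
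$$\partial_Tf=F(f)+\kappa C_e,\qquad F(f)=-f+\frac{\Gamma}{2\ell}\,m*\big[q(z+\ell z')-q(z-\ell z')\big],\tag{9}$$
where
$$\hat m(k)=\frac{-i\operatorname{sgn}(k)\,\hat h(k)}{1+\ell_p^2k^2}.$$
The map $F$ is smooth on $L^2(\mathbb R)$, with derivatives bounded on bounded sets. It commutes with translations and with reflection.

Suppose that $h*f$ exceeds $\theta$ exactly on an interval $(s_1,s_2)$, with transversal crossings. The limit of $F$ as $\ell,1/\beta\to0$, justified in Lemma A.1, is
$$F_0(f)=-f+\Gamma\big[m(\cdot-s_1)-m(\cdot-s_2)\big].$$
In the variable $h*f$ this is an Amari equation with the even kernel $\Gamma M'$, where $M=h*m$. The conversion of an antisymmetric window into a symmetric rule by membrane lag is familiar from [17].

**The Focused Map.** We have
$$M(s)=\frac1\pi\int_0^\infty\frac{e^{-\sigma^2k^2}\sin ks}{1+\ell_p^2k^2}\,dk=\frac{s}{2\pi}\int_0^\infty\!\!\int_0^1\frac{e^{-t}}{\alpha_t}\,e^{-s^2(1-r^2)/4\alpha_t}\,dr\,dt,$$
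where $\alpha_t=\sigma^2+t\ell_p^2$. The second form follows from $(1+\ell_p^2k^2)^{-1}=\int_0^\infty e^{-t(1+\ell_p^2k^2)}dt$ and Dawson's integral. Hence $M$ is odd and tends to zero at infinity, and $M(s)/s$ is positive and strictly decreasing for $s>0$. The last property gives
$$M(s+s')<M(s)+M(s')\qquad(s,s'>0).\tag{10}$$

Call $\theta$ *admissible* if $\theta=\Gamma M(2a)$ for some $a>0$ with $M'(2a)<0$, and fix such an $a$. Almost every $\theta\in(0,\Gamma\max M)$ is admissible, by Sard's theorem and the choice of the largest root. Define
$$f^0=\Gamma\big[m(\cdot+a)-m(\cdot-a)\big],\qquad\psi^0=\frac{h(\cdot-a)-h(\cdot+a)}{2\Gamma\Delta},$$
where $\Delta=M'(0)-M'(2a)>0$. The round receptive field whose projections all equal $f^0$ is given by
$$\hat S^0(\xi)=\frac{2\Gamma\sin(a|\xi|)\,e^{-\sigma^2|\xi|^2/2}}{1+\ell_p^2|\xi|^2}.\tag{11}$$
Below, $(\cdot,\cdot)$ is the inner product of $L^2(\mathbb R)$.

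**Proposition 3.** *Let $\theta$ be admissible, and let $\ell$ and $1/\beta$ be sufficiently small. Then $F$ has an even zero $\bar f$. The operator $L=DF(\bar f)$ has an isolated, algebraically simple eigenvalue $0$, and the rest of its spectrum lies in $\operatorname{Re}\lambda<0$. Let $\psi$ satisfy $L^*\psi=0$ and $(\psi,-\bar f')=1$. Then $\bar f$ and $\psi$ belong to every $H^n$, and they converge in $H^1$ to $f^0$ and $\psi^0$ as $\ell,1/\beta\to0$.*

*Proof.* Put $z^0=h*f^0=\Gamma[M(\cdot+a)-M(\cdot-a)]$. This function is even and $z^0(\pm a)=\theta$. By (10),
$$M(a+s)+M(a-s)>M(2a)\quad(|s|<a),\qquad M(s+a)-M(s-a)<M(2a)\quad(s>a).$$
So $z^0>\theta$ for $|s|<a$ and $z^0<\theta$ for $|s|>a$. Also $(z^0)'(\mp a)=\pm\Gamma\Delta\ne0$. Hence $F_0(f^0)=0$.

Differentiating the two crossing points gives
$$DF_0(f^0)w=-w+\Delta^{-1}\big[m'(\cdot+a)\,(h*w)(-a)+m'(\cdot-a)\,(h*w)(a)\big].$$
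The nonzero eigenvalues of the rank-two part, with their multiplicities, are those of
$$\frac1\Delta\begin{pmatrix}M'(0)&M'(2a)\\M'(2a)&M'(0)\end{pmatrix}.$$
The spectrum of $DF_0(f^0)$ is therefore $\{0,\,2M'(2a)/\Delta,\,-1\}$. The eigenvalue $0$ is simple, with odd eigenvector $(f^0)'$. Substitution shows that $\psi^0$ is its normalised left eigenvector.

In particular $DF_0(f^0)$ is invertible on even functions. Lemma A.1 and the implicit function theorem give an even zero $\bar f\to f^0$, with $L\to DF_0(f^0)$ in norm. Thus $L$ has one simple eigenvalue near $0$, and the rest of its spectrum stays in the left half-plane. Translation invariance gives $L\bar f'=0$, so that eigenvalue is exactly $0$. Convergence of the spectral projections gives $\psi\to\psi^0$ in $L^2$.

Finally, $\bar f=(F+I)(\bar f)$ and $\psi=(L+I)^*\psi$. The nonlinear part of $F$ begins and ends with Gaussian smoothing, so both functions lie in every $H^n$. These identities and Lemma A.1 give the convergence in $H^1$. ∎

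Let $\bar S$ be the round receptive field with projections $\bar f$. For $\kappa=0$ and $W=0$, the focused map $\bar S(y-x)$ is a steady state.

**The Selected Map.** The function $\log(h*C_e)$ is concave [15], real-analytic, and tends to $-\infty$ in both directions. Its derivative is therefore strictly decreasing. It follows that
$$V^0_e(p)=\frac{(h*C_e)(p+a)-(h*C_e)(p-a)}{2\Gamma\Delta}\tag{12}$$
has a unique zero $p_C(e)$, with negative slope there. It is positive to the left of this zero and negative to the right. The function $p_C$ is continuous and odd.

**Theorem 4.** *Fix $\sigma,\ell_p,\Gamma$, an admissible $\theta$, a log-concave cue $C$ and $\eta>0$. The following hold for all sufficiently small $\ell$ and $1/\beta$.*

*(a) Let $\kappa=0$ and $W=0$. Every solution starting sufficiently close to the focused map in $\mathcal X$ remains close to it and converges. Each limiting receptive field has the form $D_p\bar S$.*

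*(b) There is $\kappa_0>0$ with the following property. If $0<\kappa<\kappa_0$, and $\|W\|_{L^1}$ is sufficiently small depending on $\kappa$, then the solution starting at $\bar S(y-x)$ converges to an exponentially stable steady state $S_\infty$, and*
$$\sup_x\big\|S_\infty(x,x+\cdot)-D_{p_C}S^0\big\|_{L^2(\mathbb R^2)}<\eta.$$

The state $D_{p_C}S^0$ does not depend on $\kappa$. Weakening the cue slows the deformation without removing it.

*Proof.* For $W=0$ each pair $(x,e)$ obeys (9), translated by $e\cdot x$. Part (a) is then Lemma A.2(a).

For (b), begin with $W=0$ and let $V_e(p)=(\psi(\cdot-p),C_e)$. Replacing $\psi$ by $\psi^0$ gives (12). By Proposition 3, $V_e\to V_e^0$ in $C^1(\mathbb R)$, uniformly in $e$.

Choose a compact interval $J$ whose interior contains $0$ and the range of $p_C$. For small $\ell$ and $1/\beta$, compactness shows that $V_e$ has a unique zero $\tilde p(e)$ in $J$, that $\tilde p\to p_C$ uniformly, and that for some $\lambda>0$
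$$(p-\tilde p(e))\,V_e(p)\le-\lambda\,(p-\tilde p(e))^2\qquad\text{for all }p\in J\text{ and all }e.$$
By reflection symmetry $\tilde p$ is odd. Lemma A.2(b) now applies uniformly in $(x,e)$. The solution converges in $\mathcal X$ to a steady state whose linearisation decays exponentially, and which lies within $O(\kappa)$ of $(D_{\tilde p}\bar S)(y-x)$.

Next fix $\kappa$ and restore $W$. The map $u\mapsto q(u)$ is smooth and Lipschitz from $H^1$ to $L^2$, and $(1+\ell\partial_s)^{-1}$ maps $L^2$ to $H^1$. For small $W$, equation (5) is thus a uniform contraction in $H^1(ds)$. Consequently $W$ changes the vector field on $\mathcal X$ by $O(\|W\|_{L^1})$ in $C^1$ on bounded sets. The stable steady state persists, together with a fixed ball in its basin. The unperturbed solution enters the interior of this ball in finite time, so the perturbed solution does too.

Finally, $S_\infty=\kappa C+\mathcal N(S_\infty)$. The smoothing property of $\mathcal N$ converts closeness to $D_{\tilde p}\bar S$ in $\mathcal X$ into closeness in $L^2(dy)$. Also $D_{\tilde p}\bar S\to D_{p_C}S^0$ in $L^2(dy)$, because $\bar f\to f^0$ in $H^1$ and $\tilde p\to p_C$. ∎

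In the limiting equation the same selection principle holds whatever the initial condition. For any $\kappa>0$, a zero of $F_0+\kappa C_e$ with a single burst $(s_1,s_2)$ satisfies
$$\Gamma M(s_2-s_1)+\kappa\,(h*C_e)(s_j)=\theta,\qquad j=1,2.$$
The burst must therefore straddle the maximum of $h*C_e$.

**Thin Waves.** Multiply $\sigma$, $\ell_p$ and $a$ by $\varepsilon$, divide $\theta$ by $\varepsilon$, and keep the cue fixed. This preserves admissibility. Let $p_\varepsilon$ and $S_\varepsilon$ be the resulting $p_C$ and $D_{p_C}S^0$. Every projection of $S_\varepsilon$ has width $O(\varepsilon)$, so one might expect $S_\varepsilon$ to shrink to a point.

Call the cue *nondegenerate* if each $C_e$ has a unique maximum point $p(e)$ and, for almost every $e$:

- $p$ is differentiable at $e$;
- at $p(e)$, the function $C_e$ has either a negative second derivative or finite, nonzero one-sided derivatives.

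Of all lines normal to $e$, the line $e\cdot y=p(e)$ carries the most cue.

**Theorem 5.** *For a nondegenerate log-concave cue, $\mu[S_\varepsilon]$ converges weakly as $\varepsilon\to0$ to the distribution of $\gamma_p(\varphi)$, where $\varphi$ is uniform on the circle and $\gamma_p$ is the envelope (7).*

*Proof.* In this proof $h$, $a$ and $S^0$ refer to $\varepsilon=1$. We first show that $t_\varepsilon=(p_\varepsilon-p)/\varepsilon$ converges for almost every $e$.

Put $b=h*\mathbf 1_{[-a,a]}$. Take $j=2$ at a smooth maximum and $j=1$ at a corner. By (12), $t_\varepsilon$ maximises the unimodal function
$$G_\varepsilon(t)=\int b(t-s)\,\frac{C_e(p+\varepsilon s)-C_e(p)}{\varepsilon^j}\,ds.$$
The quotient is bounded by $K|s|^j$. It converges to $-v(s)$, where $v$ is a positive quadratic or a coercive V-shaped function. Thus $G_\varepsilon\to-b*v$ pointwise. The limit is strictly concave and has a unique maximum point $t_0$. For any $r>0$ we eventually have $G_\varepsilon(t_0)>G_\varepsilon(t_0\pm r)$, and unimodality then gives $|t_\varepsilon-t_0|<r$.

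By dominated convergence, $\Phi_\varepsilon=D_{t_\varepsilon}S^0$ converges in $L^2(\mathbb R^2)$ to some $\Phi$ with $|\hat\Phi|=|\hat S^0|$. Moreover $\hat S_\varepsilon(\xi)=e^{-iP(\xi)}\hat\Phi_\varepsilon(\varepsilon\xi)$. Plancherel's theorem gives
$$\int e^{-i\zeta\cdot y}\,d\mu[S_\varepsilon]=\frac1{\|\hat S^0\|_2^2}\int e^{-i[P(\xi+\varepsilon\zeta)-P(\xi)]/\varepsilon}\,\hat\Phi_\varepsilon(\xi+\varepsilon\zeta)\,\hat\Phi_\varepsilon(\xi)^*\,d\xi.$$
The product of the last two factors converges in $L^1$ to $|\hat S^0|^2$. The exponential has modulus one and converges almost everywhere to $e^{-i\zeta\cdot\nabla P(\xi)}$. Since $\hat S^0$ is radial and $\nabla P$ depends only on direction, the limit is $\langle e^{-i\zeta\cdot\gamma_p}\rangle$. Lévy's continuity theorem completes the proof. ∎

The measure $\mu[S]$ depends continuously on nonzero $S\in L^2$. Theorem 4 therefore transfers this limit to the stable states $S_\infty$, provided its small parameters are chosen, in the stated order, after $\varepsilon$.

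**Corollary 6.** *Let the cue be uniform on a convex region.*

*(a) If the region is a triangle with vertices $y_j$ and interior angles $\alpha_j$, then*
$$\mu[S_\varepsilon]\to\sum_{j=1}^3\frac{\alpha_j}{\pi}\,\delta_{y_j}.$$

*(b) If its boundary is smooth with positive curvature, the limit is carried by the envelope of the longest chords in each direction. The limit is a point mass if and only if the region is centrally symmetric.*

*Proof.* (a) Unless $e$ is normal to a side, $C_e$ is a tent function. Its apex is at $e\cdot y_j$, where $y_j$ is the vertex whose projection lies between the other two. Locally $p(e)=e\cdot y_j$, so $\gamma_p=y_j$. This case occurs exactly when the line through $y_j$ normal to $e$ enters the triangle, which is a fraction $\alpha_j/\pi$ of directions.

(b) The chord length has negative second derivative in the interior of its support. So $p$ is smooth by the implicit function theorem, and Theorem 5 applies. The curve $\gamma_p$ is constant exactly when all the lines of longest chords share a point, which is necessarily interior. Central symmetry implies this by uniqueness of the maximum.

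For the converse, which is due to Hammer [11], let $r(\varphi)$ be the polar equation of the boundary about the common point. The tangents at the ends of a longest chord are parallel, so $(\log r)'(\varphi+\pi)=(\log r)'(\varphi)$. The ratio $r(\varphi+\pi)/r(\varphi)$ is then constant and equal to its own reciprocal, so it is $1$. ∎

The envelope in (b) is the centre symmetry set of affine geometry [10]. In (a), an equilateral triangle of circumradius $r$ gives a cue of variance $r^2/4$ and a limit of variance $r^2$. The limit measure has twice the root-mean-square radius of the cue and no mass at its centre.

**A Finite Retina.** Over any fixed developmental period the effect does not require infinite wavefronts. Let $\chi$ be smooth, compactly supported and equal to $1$ near the origin, and put $\chi_R=\chi(\cdot/R)$.

**Proposition 7.** *Let $W=0$, fix $x$, and replace $A_e$ by $\chi_RA_e$. As $R\to\infty$, the solution starting from $\bar S(y-x)$ converges in $L^2(dy)$ to the solution of (3), uniformly on bounded intervals of $T$.*

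*Proof.* By (4), $\langle\|f_e\|_2^2\rangle^{1/2}$ is a multiple of the norm of $Y=\dot H^{-1/2}(\mathbb R^2)$. By (6), $\mathcal N$ is globally Lipschitz from $Y$ to $Y\cap L^2$. The truncated Hebbian term is $\chi_R\mathcal N(\chi_RS)$.

Multiplication by $\chi$ is bounded on $\dot H^{1/2}$, by the fractional Leibniz rule and the embedding $\dot H^{1/2}\subset L^4$. By duality and scaling, multiplication by $\chi_R$ is bounded on $Y$ uniformly in $R$. It converges strongly to the identity, because $C_c^\infty$ is dense.

The trajectory $S(T)$ over a bounded time interval is compact. The truncated solution $S_R$ therefore satisfies
$$\|\chi_R\mathcal N(\chi_RS_R)-\mathcal N(S)\|_{Y\cap L^2}\le K\|S_R-S\|_Y+o(1)$$
uniformly on that interval, and Gronwall's inequality gives the result. ∎

Choosing first $T$ and then $R$ large, the finite model comes within $2\eta$ of the state $D_{p_C}S^0$ in Theorem 4.

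## 4 Discussion

In one dimension a narrow response to a passing wave indicates a narrow receptive field. In the plane the responses to different waves must also be centred on lines through a common point. Balanced plasticity driven by straight waves has no means of enforcing this second condition in the model studied here.

**Organisation.** The independence of the axes is exact. It holds for every Lipschitz firing rate, balanced window, subcritical recurrent kernel and continuous directional bias. Agreement between directions has to come from the initial condition, the cue, or a mechanism outside the model. In the planar version of [9] the Dirac source supplies it.

**Refinement.** In the regime of Section 3.1 there are two contributions to the size of a receptive field. One is set by the wave and the plasticity window, and is visible to a one-dimensional theory. The other is set by the asymmetry of the cue, is given by (8), and survives as the waves become thin. The model suggests a way of separating them with moving bars. Half the difference between response times for opposite directions is $p(e)/c$. This is a pure first harmonic of direction for a round receptive field, while a caustic contributes third and higher odd harmonics.

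**Future Directions.** Theorem 4 is perturbative, and we have not shown that parameters fitted to the mouse lie within its range. It starts from a focused map and does not describe the fate of an arbitrary coarse one. Proposition 7 does not determine what happens when $T\to\infty$ on a retina of fixed size.

Curved or short wavefronts, a small input pool, and bounds on the weights all fall outside the proof of Theorem 1. In particular, the round receptive fields simulated in [5], with a different rule on a small circular pool, do not conflict with our results. It remains open which of these features contract a caustic to a point, and how quickly.

**Conclusion.** In this planar model straight waves train each projection of a receptive field separately. In the regime analysed, a weak cue places each projection near its own maximum, and thin waves refine the receptive field onto the envelope of the corresponding lines. That envelope is a point only when the cue already makes the lines concurrent.

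## Appendix: A

**Lemma A.1.** *Let $\theta$ be admissible. As $\ell,1/\beta\to0$, the maps $F+I$ converge to $F_0+I$ in $C^1$, as maps from a fixed neighbourhood of $f^0$ in $H^{-1}$ into $H^1$.*

*Proof.* The linear map $f\mapsto z$ converges to $f\mapsto h*f$ in operator norm from $H^{-1}$ to $H^4$. It therefore suffices to consider
$$(F+I)(f)=\frac\Gamma2\int_{-1}^1m*\big[q'(z+r\ell z')\,z'\big]\,dr$$
as a function of $z$ in a small $H^4$ ball $\mathcal B$ about $z^0$.

The first paragraph of the proof of Proposition 3, which does not use this lemma, shows that $z^0$ meets $\theta$ only at $\pm a$, and transversally. Also $z^0\to0<\theta$ at infinity. Hence we can choose $d>0$ and $\mathcal B$ so that, for small $\ell$ and $|v-\theta|\le d$, the equation $z+r\ell z'=v$ has exactly two roots $s_1<s_2$. Their slopes are bounded away from zero.

Use a fixed smooth cutoff to write $q'=q_1+q_2$, where $q_1\ge0$ is supported in $|v-\theta|\le d$ and $q_2$ vanishes for $|v-\theta|\le d/2$. Both $q_2$ and $q_2'$ are $O(\beta^2e^{-\beta d/2})$. Convolution with $m$ is bounded from $L^2$ to $H^1$, so the contribution of $q_2$ tends to zero in $C^1(\mathcal B;H^1)$.

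For $q_1$, changing variables near each root gives
$$m*\big[q_1(z+r\ell z')\,z'\big]=\int q_1(v)\sum_{j=1}^2m(\cdot-s_j)\,\frac{z'(s_j)}{|z'(s_j)+r\ell z''(s_j)|}\,dv.$$
The sum and its derivative in $z$ involve only derivatives of order at most three of $z$ and of its increment, evaluated at the roots. These are uniformly Hölder on bounded subsets of $H^4$. The sum is therefore bounded in $C^1(\mathcal B;H^1)$. As $(r\ell,v)\to(0,\theta)$ it converges in that space to $m(\cdot-s_1)-m(\cdot-s_2)$, where now $z(s_j)=\theta$. Since $q_1(v)\,dv$ converges to the unit mass at $\theta$, the lemma follows. ∎

In the next lemma a subscript $p$ denotes translation by the real number $p$.

**Lemma A.2.** *Fix $F$, $\bar f$ and $\psi$ as in Proposition 3.*

*(a) A solution of $\partial_Tf=F(f)$ starting sufficiently close to $\bar f$ remains close to it and converges exponentially to a translate of $\bar f$.*

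*(b) Let $G\in L^2$ and $V(p)=(\psi_p,G)$. Let $J$ be a compact interval whose interior contains $0$ and a point $p_G$. Suppose that $(p-p_G)V(p)\le-\lambda(p-p_G)^2$ on $J$, with $\lambda>0$. For small $\kappa>0$, the solution of $\partial_Tf=F(f)+\kappa G$ starting at $\bar f$ converges to an equilibrium $\bar f_{p_G}+O(\kappa)$ whose linearisation decays exponentially. The estimates are uniform when $\lambda$ and $J$ are fixed, $\|G\|_2$ is bounded, and $p_G$ stays away from the ends of $J$.*

*Proof.* Put $\phi_p=\partial_p\bar f_p$, $L_p=DF(\bar f_p)$ and $\tilde L_p=L_p-\phi_p(\psi_p,\cdot)$. The last term moves the eigenvalue $0$ to $-1$. Hence
$$B_p=\int_0^\infty e^{t\tilde L_p^*}e^{t\tilde L_p}\,dt$$
is bounded and coercive, and solves $\tilde L_p^*B_p+B_p\tilde L_p=-I$. It is continuously differentiable in $p$, because $\tilde L_p$ is. By translation invariance all bounds are independent of $p$.

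For $p\in\mathbb R$ and small $w\in L^2$, set $\mathcal R=\kappa G+F(\bar f_p+w)-L_pw$ and consider
$$\dot p=\frac{(\psi_p,\mathcal R)}{1-(\partial_p\psi_p,w)},\qquad\dot w=\tilde L_pw+\mathcal R-\dot p\,\phi_p.\tag{13}$$
Direct differentiation gives $\frac{d}{dT}(\psi_p,w)=-(\psi_p,w)$. The constraint $(\psi_p,w)=0$ is therefore preserved, and on it $f=\bar f_p+w$ solves the original equation. By the implicit function theorem every initial value near $\bar f$ can be written in this form.

Taylor's theorem, with $F(\bar f_p)=0$ and $L_p\phi_p=0$, gives
$$\mathcal R=\kappa G+O(\|w\|^2),\qquad\partial_p\mathcal R=O(\|w\|^2),\qquad\partial_w\mathcal R=O(\|w\|).$$
Consequently
$$\frac d{dT}(B_pw,w)\le-\|w\|^2+K\|w\|\big(\kappa+\|w\|^2\big).$$
For small $\kappa$ and $\|w(0)\|$ this yields, for some $\lambda_1>0$,
$$\|w(T)\|\le K\big(e^{-\lambda_1T}\|w(0)\|+\kappa\big).$$
When $\kappa=0$ we also have $\dot p=O(\|w\|^2)$, and (a) follows.

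For (b), start at $(p,w)=(0,0)$. Then $w=O(\kappa)$ for all time, and $\dot p=\kappa V(p)+O(\kappa^2)$. By the hypothesis on $V$, the phase $p$ stays in $J$. For a suitable $K'$, after a time $O(\kappa^{-1}\log\kappa^{-1})$ the solution remains in the convex set
$$\mathcal U=\{|p-p_G|\le K'\kappa,\ \|w\|\le K'\kappa\}.$$
On $\mathcal U$ the Jacobian of (13) is
$$\begin{pmatrix}\kappa V'(p_G)+O(\kappa^2)&O(\kappa)\\O(\kappa)&\tilde L_{p_G}+O(\kappa)\end{pmatrix},\qquad V'(p_G)\le-\lambda.$$
For small $\kappa$, the difference $(\rho,\omega)$ of two solutions in $\mathcal U$ therefore satisfies
$$\begin{aligned}\frac d{dT}\big[\rho^2+(B_{p_G}\omega,\omega)\big]&\le-(2\lambda\kappa-K\kappa^2)\rho^2+K\kappa|\rho|\,\|\omega\|-(1-K\kappa)\|\omega\|^2\\&\le-\lambda\kappa\rho^2-\tfrac12\|\omega\|^2.\end{aligned}$$
Applying this to the solution and its time shifts shows that it converges exponentially to an equilibrium in $\mathcal U$.

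The same inequality holds for the linearisation at that equilibrium. On the tangent space of the constraint, $(\rho,\omega)\mapsto\rho\phi_p+\omega$ is an isomorphism onto $L^2$, with uniform bounds on it and its inverse. The linearisation in $f$ therefore decays exponentially as well. ∎
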